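# REHEARSE: Minimax Data Selection under Sub-Gaussian Validation Noise with a Partly On-Target Reserve

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted data selection chooses a fine-tuning subset with the help of $M$ validation examples, whose sampling noise erodes the gain. We ask how much of this erosion is unavoidable after full training. The selector may inspect a *reserve* of $N$ examples that are never trained on. Each comes independently from the target with a known probability $\alpha\le 1/2$, and from an arbitrary distribution otherwise. For losses whose validation noise has sub-Gaussian increments, we prove that the minimax regret against the best subset, at constant confidence, has order

$$\frac{W(M\log(e/\alpha))}{\sqrt M}+\frac{W(\infty)}{\sqrt{M+\alpha N}}.$$

Here $W(x)$ is the largest Gaussian width of $e^x$ candidate subsets in the noise metric. The lower bound holds for every Euclidean noise geometry. One selector, **REHEARSE**, attains it for every training procedure without knowing the geometry. Exact minimization of the validation loss has worst-case regret of order $W(\infty)/\sqrt M$, which can be polynomially larger. For bounded losses with finitely many values, such as pass/fail error, we show that with a large reserve the metric entropy of the candidates under the unknown target bounds the validation size needed. These results are information-theoretic, and our selectors are not computationally efficient.

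## 1 Introduction

Selecting a small part of a corpus is a common way to fine-tune a large language model for a chosen task. The task is specified by a few validation examples, and methods such as GLISTER (Killamsetty et al., 2021) and LESS (Xia et al., 2024) search for a subset that lowers their loss.

The SUADS paper (Anonymous, 2026) isolated a statistical obstacle to this approach. With $M$ validation examples and gradient noise of rank $r$, top-$K$ gradient alignment retains a fraction of the ideal gain that decays with $r/M$. That analysis concerns one rule, one linearized step, and Gaussian data. It raises a broader question: **what does a finite validation set cost the best possible selector, after arbitrary training?** The standard general guarantee is a union bound over all subsets, and Inane et al. (2026) show that it can be tight.

We answer the question using a feature of the problem that both analyses leave unused. A corpus is often worth filtering because some of it resembles the target. Suppose that a fraction $\alpha$ is on-target, and set part of the corpus aside. Every $M/\alpha$ reserved examples are then likely to contain a fresh validation set, although we cannot tell which examples form it.

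We show that it is unnecessary to find these sets. By rehearsing selection on every possibility, the selector can prepare a shortlist before it sees the validation data. With a large reserve, the shortlist has $\exp(O(M\log(e/\alpha)))$ entries, and it very likely contains one that scores at least as well on the real validation set as the truly best subset does. The final choice can overfit only within this list. Under sub-Gaussian noise, we prove that the remaining overfitting is unavoidable.

All results assume an independent reserve with a known on-target fraction. Our contributions are:

- We determine the minimax selection regret up to universal constants, at constant confidence, for every Euclidean sub-Gaussian noise geometry, all $M$ and $N$, and all $\alpha\le1/2$ (Theorem 1).
- We prove a shortlist theorem that needs no assumption on the loss, the model, or the noise. For a large reserve and $\alpha\le 1/2$, its exponent has the optimal order (Theorem 2).
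- For bounded losses with finitely many values, we bound the regret by the metric entropy under the unknown target, and show that such a bound fails without a reserve (Theorem 3).

## 2 Preliminaries

### 2.1 Preliminaries on Validation-Guided Data Selection

Fix a corpus $D_{\rm train}$, a budget $K$, and a training procedure. Let $\mathcal S$ be the family of $K$-element subsets of $D_{\rm train}$, which we call *candidates*, and let $H=\log|\mathcal S|$. Our proofs apply to any finite candidate family.

Write $\ell(S,w)$ for the loss on example $w$ of the model trained on $S$, with the training randomness fixed or averaged out. The selector can evaluate $\ell$. For a target distribution $Q$ and independent validation examples $V=(w_1,\dots,w_M)$ drawn from $Q$, put

$$\mathcal L(S)=\mathbb E_{w\sim Q}\,\ell(S,w),\qquad \hat{\mathcal L}(S)=\frac1M\sum_{j=1}^M\ell(S,w_j),\qquad \mathrm{Reg}(S)=\mathcal L(S)-\min_{S'\in\mathcal S}\mathcal L(S').$$

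Let $\Gamma$ be the expected regret of a uniformly random candidate. When $\Gamma>0$, the ratio $\rho=1-\mathrm{Reg}/\Gamma$ is the relative gain retention of Anonymous (2026), taken for a fixed corpus and after full training.

### 2.2 Other Related Work

Combining a few trusted examples with many untrusted ones is the *semi-verified* model of Charikar et al. (2017). They treat convex losses and obtain an error floor that additional trusted examples do not lower. Chen et al. (2025) obtain vanishing error for the mean of an identity-covariance Gaussian. Following Chaudhuri et al. (2025), they point to optimal semi-verified rates as an open question. Theorem 1 gives such rates for arbitrary finite classes with sub-Gaussian increments, when the off-target examples are independent of the others. Our shortlist builds on the stable lotteries of Cheng et al. (2019). Appendix A gives further comparisons and credits.

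## 3 Analysis of Validation-Guided Data Selection

We first present the minimax law, then the reduction behind it, and finally a guarantee for bounded losses.

### 3.1 Main Results and Truncated Width

**Problem setup.** A *selector* is a possibly randomized map from the validation set and the reserve to a candidate $\hat S$.

**Assumption 1 (Partly On-Target Reserve).** *The reserve $z_1,\dots,z_N$ is independent of $V$ and i.i.d. from $P=\alpha Q+(1-\alpha)R$. The selector knows $\alpha$. The distributions $Q$ and $R$ are unknown, and $R$ is arbitrary.*

**Remark.** A lower bound on the on-target fraction suffices, since any excess can be absorbed into $R$. Splitting an i.i.d. corpus in two and conditioning on the part called $D_{\rm train}$ produces this setting.

**Assumption 2 (Sub-Gaussian Validation Noise).** *Let $\xi_S=\ell(S,w)-\mathcal L(S)$ for $w\sim Q$. There is a map $\psi$ from $\mathcal S$ to a Euclidean space such that*

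$$\mathbb E\,e^{\lambda(\xi_S-\xi_{S'})}\le e^{\lambda^2\|\psi(S)-\psi(S')\|^2/2}\qquad\text{for all }S,S'\in\mathcal S,\ \lambda\in\mathbb R.$$

**Remark.** We call $\psi$ the *noise geometry*. The assumption places no restriction on the population loss $\mathcal L$ or on the losses of off-target examples.

**Definition 1 (Truncated Width).** For a finite Euclidean set $F$, let $\omega(F)=\mathbb E\max_{f\in F}\langle f,g\rangle$, where $g$ is standard Gaussian. Define

$$W(x)=\max\{\omega(\psi(A)):\ \emptyset\ne A\subseteq\mathcal S,\ |A|\le e^x\}.$$

Thus $W(\infty)=W(H)$ is the width of the whole family. Throughout, $h=\log(e/\alpha)$.

**Theorem 1 (Minimax Selection Regret).** *Let $M\ge1$, $N\ge0$, $\alpha\in(0,1/2]$, and*

$$\Phi=\frac{W(Mh)}{\sqrt M}+\frac{W(\infty)}{\sqrt{M+\alpha N}}.\tag{1}$$

*There are universal constants $c,C>0$ with the following properties.*

1. ***Upper bound.*** *Under Assumptions 1 and 2, REHEARSE satisfies $\mathrm{Reg}(\hat S)\le C\Phi$ with probability at least $0.99$. It uses only $\ell$, $\alpha$, and the data.*
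2. ***Lower bound.*** *For every $\psi$ there is a loss $\ell$ for which the following holds. Every selector, even one that knows $\psi$, has $\mathrm{Reg}(\hat S)\ge c\Phi$ with probability at least $1/75$ under some $Q,R$ satisfying Assumptions 1 and 2 with this $\psi$.*

Since $1/75>0.01$, the minimax $99\%$ quantile of the regret has order $\Phi$.

*Proof Sketch.* Half of the reserve prunes the family to at most $e^{\alpha Nh}$ candidates, at the price of the second term. The other half shortens this to $e^{O(Mh)}$ candidates by Theorem 2. Validating them costs the first term. For the lower bound, we contract the geometry into $O(Mh)$ dimensions while keeping width $W(Mh)/2$. We then hide the target in a Gaussian reserve as a half-space of mass $\alpha$ with unknown direction. The full proof is in Appendices B.3 and B.4. □

**Implications.** The second term in Equation (1) is the usual error of a learner that is told which reserved examples are on-target. The first is the price of not being told, and no amount of reserve removes it.

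Exact minimization of $\hat{\mathcal L}$ ignores the reserve. By the case $N=0$, its worst-case regret has order $W(\infty)/\sqrt M$. The objective that gradient alignment approximates can therefore be statistically suboptimal even when it is optimized perfectly.

**Corollary 1 (Gain Retention after Full Training).** *In the setting of Theorem 1(1), suppose $N\ge H/(\alpha h)$. This holds whenever $N\ge|D_{\rm train}|$ and $K\le\alpha|D_{\rm train}|$. Then $\mathrm{Reg}(\hat S)\le CW(Mh)/\sqrt M$ with probability at least $0.99$.*

*In particular, suppose that all trained weights $\theta(S)$ lie in a ball of radius $D$, on which the example and population losses are continuously differentiable in $\theta$. Suppose that for a fixed rank-$r$ orthogonal projector $\Pi$, every $\theta$ in the ball, and every $v$,*

$$\mathbb E_{w\sim Q}\,e^{\langle v,\nabla\ell(\theta,w)-\nabla\mathcal L(\theta)\rangle}\le e^{\sigma^2\|\Pi v\|^2/2}.$$

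*Then Assumption 2 holds, and if $\Gamma>0$, with probability at least $0.99$,*

$$\rho\ \ge\ 1-C\,\frac{\sigma D}{\Gamma}\sqrt{\min\Big\{\frac rM,\ \log\frac e\alpha\Big\}}.\tag{2}$$

The noise condition extends the validation model of Anonymous (2026) from one checkpoint to a ball. Equation (2) shows that the reserve caps their ratio $r/M$ at $\log(e/\alpha)$, with no convexity or linearization.

The next result shows when the reserve changes the rate.

**Corollary 2 (Two Entropy Regimes).** *Suppose $H\ge Mh$, the set $\psi(\mathcal S)$ has diameter at most $1$, and its covering numbers satisfy $\log\mathcal N(\epsilon)\asymp\min\{\epsilon^{-p},H\}$ for $0<\epsilon\le1/4$. Then*

$$\Phi\asymp\begin{cases}M^{-1/2},&0<p<2,\\[2pt] \sqrt h\,(Mh)^{-1/p}+\dfrac{H^{1/2-1/p}}{\sqrt{M+\alpha N}},&p>2,\end{cases}$$

*with constants depending only on $p$ and on those in the hypothesis.*

For $p<2$, validation minimization is already minimax optimal. For $p>2$ and $N\ge H/(\alpha h)$, it loses a factor of order $(H/Mh)^{1/2-1/p}$, while the optimal rate no longer depends on the number of subsets.

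### 3.2 Shortlists

The upper bound rests on a reduction that does not use Assumption 2. Let $s(S;V)$ be any measurable real score of a candidate on an $M$-tuple of examples, with lower scores preferred. It need not be an average.

**Theorem 2 (Validation-Independent Shortlists).** *Let $\alpha\in(0,1]$, $\delta\in(0,1)$, and $N\ge2M/\alpha$. From the reserve alone, Algorithm 1 produces a list $\mathcal C$ of at most $k$ candidates, where*

$$\log(k+1)\le M\Big(\log\frac{2e}\alpha+\frac{8H}{\delta\alpha N}\Big)+\log\frac7\delta.\tag{3}$$

*For all $Q,R$ as in Assumption 1 and every fixed $S^\circ\in\mathcal S$,*

$$\Pr\Big[\min_{S\in\mathcal C}s(S;V)\le s(S^\circ;V)\Big]\ge1-\delta.\tag{4}$$

*Conversely, if $|\mathcal S|\ge\alpha^{-M}$, there is a score for which any procedure that uses only the reserve and guarantees (4) needs $k\ge(1-\delta)\alpha^{-M}/2$, whatever $N$ is.*

*Proof Sketch.* We sample lists from a weighted family and boost every candidate that beats the current list on some mock validation set. By symmetry, a typical candidate is rarely boosted, so the total weight grows slowly. Hence $S^\circ$ is rarely boosted too. In each round, with probability at least $1/2$, one mock set is a fresh sample from $Q^M$. See Appendix B.2. □

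### 3.3 Bounded Losses

Sub-Gaussian increments can describe pass/fail losses poorly, because they give little credit to two models that rarely disagree. For such losses we use the mean absolute difference. Let $H_Q(\eta)$ be the logarithm of the smallest size of a set $A\subseteq\mathcal S$ such that every $S$ has some $\bar S\in A$ with $\mathbb E_Q|\ell(S,w)-\ell(\bar S,w)|\le\eta$.

**Theorem 3 (Target Entropy Suffices).** *Suppose $\ell$ takes finitely many values in $[0,1]$. Let $M,N\ge1$ and $\alpha,\epsilon\in(0,1]$. There is a selector such that, for all $Q,R$ as in Assumption 1,*

$$\mathbb E\,\mathrm{Reg}(\hat S)\le\sqrt{\frac{H_Q(\alpha\epsilon^2)}{2M}}+5\epsilon+\frac{2H}{\alpha N}.\tag{5}$$

*Conversely, for each $p\in(0,1/2]$ there are a $0$–$1$ loss and a family of targets, all with $H_Q(2p)\le\log2$, on which every selector without a reserve has worst-case expected regret at least $\frac12(1-p^{-M}/|\mathcal S|)$. For $p=\alpha$, this holds with a reserve of any size.*

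*Proof Sketch.* By minimax duality we may fix a prior and sample the best candidate from its posterior. If one validation example often changed this posterior by much more than a factor $1/\alpha$, reserved examples would often be informative too. Together they carry at most $H$ nats about the best candidate, so such changes are rare. See Appendix B.6. □

Thus $M\ge H_Q(\alpha\epsilon^2)/\epsilon^2$ and $N\ge H/(\alpha\epsilon)$ give expected regret at most $8\epsilon$. The number of subsets is charged to the reserve, and the validation set pays only for models that behave differently on the target. The converse shows that the reserve is needed and that the covering radius must shrink with $\alpha$.

## 4 REHEARSE

If $\alpha N<3200M$, REHEARSE returns a minimizer of $\hat{\mathcal L}$ over $\mathcal S$. Otherwise it performs three steps, breaking ties in a fixed order.

**Pruning.** Let $n=\lfloor\alpha N/4\rfloor$. For every choice of $n$ of the first $\lceil N/2\rceil$ reserved examples, keep a candidate of smallest average loss on them. Call the resulting family $\mathcal S_1$.

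**Rehearsal.** Run Algorithm 1 on $\mathcal S_1$ with the remaining reserved examples, the average loss as the score, and $\delta=1/400$.

**Validation.** Return a minimizer of $\hat{\mathcal L}$ over the resulting list. Only this step reads $V$.

We say that $S$ *beats* a list $\mathcal C$ on a tuple $U$ if $s(S;U)<\min_{S'\in\mathcal C}s(S';U)$.

**Algorithm 1** Shortlisting by rehearsal

**Require:** a family of $e^H$ candidates, $N$ reserved examples, a score $s$, and $M,\alpha,\delta$.

1. Set $B=\lceil M/\alpha\rceil$, $\ T=\lfloor N/B\rfloor$, $\ \Lambda=\exp\big(1+\frac{2H}{\delta T}\big)$, and $k=\big\lceil\frac{2\Lambda}\delta\binom BM\big\rceil-1$.
2. Form $T$ disjoint blocks of $B$ reserved examples. Give every candidate weight $1$.
3. For $t=1,\dots,T$:
   - Draw a list $\mathcal C_t$ of $k$ independent candidates, with probabilities proportional to the weights.
   - Read block $t$. Its subsequences of length $M$ are the *mock validation sets*.
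   - Let $E_t$ be the set of candidates that beat $\mathcal C_t$ on at least one mock set. Multiply their weights by $\Lambda$.
4. Return $\mathcal C_\tau$ for a uniformly random $\tau\in\{1,\dots,T\}$.

## 5 Conclusion

We characterized the cost of a finite validation set for data selection with a partly on-target reserve and sub-Gaussian validation noise. With a large reserve, the minimax cost is that of validating about $(e/\alpha)^M$ candidates. The reserve removes the rest of the overfitting, without identifying any reserved example as on-target. Finding efficient approximations to rehearsal is a natural next step.

## A Detailed Discussion of Related Work

**Analyses of data selection.** Nayak et al. (2026) bound the loss after selection through distances between the subset and the target, under convexity assumptions. Inane et al. (2026) construct classification problems where approaching the best subset requires a validation set much larger than the corpus. Their model has no reserve and their bound is a worst case over problems, so it is consistent with our geometry-dependent law.

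**Semi-verified learning.** Steinhardt et al. (2018) give list-decoding guarantees for means in general norms. The error scale $\sqrt{\log(1/\alpha)}$ in Equation (2) is known for Gaussian means (Diakonikolas et al., 2018). Liu et al. (2023) apply semi-verified mean estimation to distributed gradient descent. Chen et al. (2025) go below this scale using exact knowledge of the noise law, which Assumption 2 does not provide. These works allow outliers that depend on the clean data, and several give efficient algorithms. Our results instead cover arbitrary training procedures and give matching bounds for each noise geometry.

**Metric entropy.** Benedek and Itai (1991) showed that metric entropy governs learning under a known distribution. Dudley et al. (1994) showed that an entropy bound is insufficient when the distribution is unknown. For finite families, Theorem 3 recovers an entropy bound on the trusted sample size from a reserve that may be mostly off-target.

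**Sources of the techniques.** Cheng et al. (2019) construct random committees to which few voters prefer any fixed challenger, using probability matching and multiplicative weights. Algorithm 1 adapts this idea, with mock validation sets as voters. Treating each mock set as one sampled voter would call for about $\alpha^{-M}$ samples. Boosting by a large factor once per block is what allows a reserve of size linear in $M$ and $H$. Generating candidates by enumeration and then validating them follows Hopkins et al. (2022). Hiding many targets in one Gaussian appears in Charikar et al. (2017). Theorem 3 uses posterior sampling in the manner of Russo and Van Roy (2016), and minimax duality in the manner of Bubeck et al. (2015).

## B Proofs

The constants $c,C>0$ are universal and may change between occurrences.

### B.1 Standard Facts and Two Lemmas

Let $F$ be a finite Euclidean set. Facts F1–F3 are in Chapters 7 and 8 of Vershynin (2018).

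- **F1 (Talagrand).** If a centered process satisfies $\mathbb Ee^{\lambda(X_f-X_{f'})}\le e^{\lambda^2\|f-f'\|^2/2}$ for all $f,f'\in F$ and all $\lambda$, then $\mathbb E\max_fX_f\le C\omega(F)$.
- **F2 (Sudakov, Dudley).** If $F$ contains $m$ points at mutual distance at least $\epsilon$, then $\omega(F)\ge c\epsilon\sqrt{\log m}$. Also $\omega(F)\le C\int_0^\infty\sqrt{\log\mathcal N(F,\epsilon)}\,d\epsilon$ and $\omega(F)\le\max_{f}\|f\|\sqrt{2\log|F|}$.
- **F3 (Sudakov–Fernique).** A $1$-Lipschitz map does not increase $\omega$.
- **F4 (Johnson and Lindenstrauss, 1984; Kirszbraun, 1934).** There is a universal $C_1\ge8$ with the following property. If $x\ge1$, $|F|\le e^x$, and $d\ge C_1x$, some map $F\to\mathbb R^d$ multiplies every distance by a factor in $[1/2,1]$. Any $1$-Lipschitz map $F\to\mathbb R^d$ has a $1$-Lipschitz extension to the ambient space.

**Lemma 1 (Overfitting within a Fixed List).** *Under Assumption 2, fix $A\subseteq\mathcal S$ with $|A|\le e^x$ and fix $S^\circ\in A$. Let $\hat{\mathcal L}_m$ be the average loss on $m$ independent examples from $Q$. With probability at least $1-1/400$, every $S\in A$ with $\hat{\mathcal L}_m(S)\le\hat{\mathcal L}_m(S^\circ)$ satisfies*

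$$\mathcal L(S)-\mathcal L(S^\circ)\le CW(x)/\sqrt m.$$

*Proof.* The process $X_S=\sqrt m\,(\mathcal L(S)-\hat{\mathcal L}_m(S))$ satisfies the hypothesis of F1 on $\psi(A)$. Hence the nonnegative variable $\max_{S\in A}(X_S-X_{S^\circ})$ has mean at most $CW(x)$. For the candidates in question, it is at least $\sqrt m\,(\mathcal L(S)-\mathcal L(S^\circ))$. Apply Markov's inequality. □

**Lemma 2 (Growth of the Truncated Width).** *For $x\ge1$ and $b\ge1$, we have $W(bx)\le C\sqrt b\,W(x)$.*

*Proof.* Let $m=\lfloor e^x\rfloor$, so that $\log m\ge x/2$. It suffices to bound $\omega(F)$ for $F\subseteq\psi(\mathcal S)$ with $m<|F|\le e^{bx}$. Choose $m$ points of $F$ successively, each farthest from those already chosen, and call this set $F_0$.

Let $\epsilon$ be the largest distance from a point of $F$ to $F_0$. The points of $F_0$ are at mutual distance at least $\epsilon$, so F2 gives $\epsilon\sqrt x\le CW(x)$. Write each point of $F$ as its nearest point in $F_0$ plus a residual of norm at most $\epsilon$. The last bound in F2 then gives

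$$\omega(F)\le\omega(F_0)+\epsilon\sqrt{2bx}\le C\sqrt b\,W(x).\qquad\square$$

### B.2 Proof of Theorem 2

**Step 1: the size of the list.** We have $B\le2M/\alpha\le N$. Therefore

$$T\ge\frac N{2B}\ge\frac{\alpha N}{4M},\qquad\binom BM\le\Big(\frac{2e}\alpha\Big)^M.$$

Since $k+1\le\frac{2e+1}\delta\binom BMe^{2H/(\delta T)}$ and $2e+1<7$, Equation (3) follows.

**Step 2: the total weight grows slowly.** Let $Z_t$ be the total weight before round $t$, and let $\nu_t$ be the normalized weights. Condition on the earlier rounds and on block $t$. An extra independent draw $S\sim\nu_t$ and the entries of $\mathcal C_t$ form $k+1$ i.i.d. candidates.

On a given mock set, at most one of these draws has a strictly smaller score than all the others. So $S$ beats $\mathcal C_t$ on that set with probability at most $1/(k+1)$. A union bound over the mock sets gives

$$\mathbb E\,\nu_t(E_t)\le\frac{\binom BM}{k+1}\le\frac\delta{2\Lambda}.$$

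We have $Z_1=e^H$ and $Z_{t+1}=Z_t\big(1+(\Lambda-1)\nu_t(E_t)\big)$. Using $\log(1+y)\le y$, we obtain $\mathbb E\log Z_{T+1}\le H+T\delta/2$.

**Step 3: the comparator is rarely boosted.** The final weight of $S^\circ$ is $\Lambda^{|\{t:\,S^\circ\in E_t\}|}$, and it is at most $Z_{T+1}$. Taking logarithms and expectations gives

$$\frac1T\sum_{t=1}^T\Pr[S^\circ\in E_t]\le\frac{H/T+\delta/2}{\log\Lambda}=\frac\delta2.\tag{6}$$

**Step 4: a block often contains a true validation set.** Generate each reserved example by first drawing a hidden label, which is on-target with probability $\alpha$. A median of the $\mathrm{Binomial}(B,\alpha)$ distribution is at least $\lfloor B\alpha\rfloor\ge M$ (Kaas and Buhrman, 1980). So block $t$ has at least $M$ on-target labels with probability at least $1/2$.

Given such labels, the first $M$ on-target examples form a mock set with law $Q^M$. This set and the labels are independent of $\mathcal C_t$, which depends only on earlier blocks and internal randomness. The real validation set also has law $Q^M$ and is independent of $\mathcal C_t$. Hence

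$$\Pr[S^\circ\in E_t]\ge\tfrac12\Pr[S^\circ\text{ beats }\mathcal C_t\text{ on }V].$$

Averaging over $t$ and using Equation (6) proves Equation (4).

**Step 5: the converse.** Let examples be vectors $w\in\{0,1\}^{\mathcal S}$, let $\ell(S,w)=1-w_S$, and use the average loss as the score. Let $P_p$ have independent $\mathrm{Bernoulli}(p)$ coordinates, and put

$$Q_{p,S}=P_p(\,\cdot\mid w_S=1).\tag{7}$$

For every $S^\circ$, the reserve law $P_\alpha$ satisfies Assumption 1 with target $Q_{\alpha,S^\circ}$. Draw $S^\circ$ uniformly. The list is independent of $S^\circ$, so it contains $S^\circ$ with probability at most $k/|\mathcal S|$. The score of $S^\circ$ is $0$, and any other candidate scores $0$ with probability $\alpha^M$. Equation (4) thus forces $1-\delta\le k/|\mathcal S|+k\alpha^M\le2k\alpha^M$. □

### B.3 Proof of the Upper Bound in Theorem 1

**Step 1: a small reserve.** If $\alpha N<3200M$, apply Lemma 1 to $A=\mathcal S$ with an optimal $S^\circ$. The regret is at most $CW(\infty)/\sqrt M$, which is at most a constant times $\Phi$. From now on assume $\alpha N\ge3200M$.

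**Step 2: pruning keeps a good candidate.** The number of on-target labels in the first half has mean $\mu\ge\alpha N/2\ge2n$ and variance at most $\mu$. By Chebyshev's inequality, it is below $n$ with probability at most $4/\mu\le1/400$.

Otherwise, given the labels, the first $n$ on-target examples are i.i.d. from $Q$, and $\mathcal S_1$ contains their empirical minimizer. Let $S^\circ$ minimize $\mathcal L$ over $\mathcal S_1$. By Lemma 1 and $n\ge\alpha N/5$, with probability at least $1-2/400$,

$$\mathrm{Reg}(S^\circ)\le C\,\frac{W(\infty)}{\sqrt{M+\alpha N}}.\tag{8}$$

The function $y\mapsto y\log(eN/y)$ increases on $(0,N]$, so

$$\log|\mathcal S_1|\le n\log(eN/n)\le\alpha Nh.$$

**Step 3: rehearsal.** Condition on the first half, which fixes $\mathcal S_1$ and $S^\circ$. The second half has at least $N/3\ge2M/\alpha$ examples. Theorem 2 with $\delta=1/400$ gives a list $\mathcal C$ with

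$$\log(|\mathcal C|+1)\le M\Big(2h+\frac{24h}\delta\Big)+\log\frac7\delta\le bMh$$

for a universal $b\ge1$. With probability at least $1-1/400$, the output satisfies $\hat{\mathcal L}(\hat S)\le\hat{\mathcal L}(S^\circ)$.

**Step 4: validation.** The set $\mathcal C\cup\{S^\circ\}$ is independent of $V$, so Lemma 1 applies to it conditionally on the reserve and the internal randomness. Outside a further event of probability $1/400$, Lemmas 1 and 2 give

$$\mathcal L(\hat S)-\mathcal L(S^\circ)\le C\,\frac{W(bMh)}{\sqrt M}\le C'\,\frac{W(Mh)}{\sqrt M}.$$

Add Equation (8). The total failure probability is at most $4/400$. □

### B.4 Proof of the Lower Bound in Theorem 1

**Lemma 3 (Hidden Direction).** *Let $F\subset\mathbb R^d$ be finite, and let $u$ be uniform on the unit sphere. Let $Y$ be a finite sequence of random vectors in $\mathbb R^d$ such that $(Ou,OY)$ has the law of $(u,Y)$ for every orthogonal $O$. Suppose the mutual information satisfies $I(u;Y)\le d/8$. Then, for every possibly randomized $F$-valued function $\hat f$ of $Y$,*

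$$\Pr\Big[\max_{f\in F}\langle f,u\rangle-\langle\hat f,u\rangle\ge\frac{\omega(F)}{10\sqrt d}\Big]\ge\frac1{75}.$$

*Proof.* Put $m_F(v)=\max_{f\in F}\langle f,v\rangle$ and $X=m_F(u)-\langle\hat f,u\rangle\ge0$. Let

$$\bar\omega=\mathbb E\,m_F(u)=\frac{\omega(F)}{\mathbb E\|g\|}\ge\frac{\omega(F)}{\sqrt d}.$$

We may assume $\bar\omega>0$.

**Step 1: the posterior mean is short.** Let $\bar u=\mathbb E[u\mid Y]$ and $v=\bar u/\|\bar u\|$, taking a fixed unit vector if $\bar u=0$. Then $\mathbb E\|\bar u\|=\mathbb E\langle u,v\rangle$.

Let $u'$ be a uniform unit vector independent of $Y$. Its coordinates are symmetric, with even moments at most those of a centered Gaussian of variance $1/d$. Hence $\mathbb Ee^{\lambda\langle u',v\rangle}\le e^{\lambda^2/(2d)}$. The Donsker–Varadhan inequality gives

$$\lambda\,\mathbb E\langle u,v\rangle\le I(u;Y)+\log\mathbb Ee^{\lambda\langle u',v\rangle}\le\frac d8+\frac{\lambda^2}{2d}.$$

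Taking $\lambda=d/2$ yields $\mathbb E\|\bar u\|\le1/2$.

**Step 2: the expected gap.** Since $\mathbb E[Ou\mid OY]=O\bar u$, the law of $\bar u$ is rotation invariant. Therefore

$$\mathbb E\langle\hat f,u\rangle=\mathbb E\langle\hat f,\bar u\rangle\le\mathbb E\,m_F(\bar u)=\bar\omega\,\mathbb E\|\bar u\|\le\bar\omega/2.$$

It follows that $\mathbb EX\ge\bar\omega/2$.

**Step 3: a second-moment bound.** Let $\Delta(y)=m_F(y)+m_F(-y)$, so that $X\le\Delta(u)$. The function $\Delta$ is $\operatorname{diam}(F)$-Lipschitz, and $\mathbb E\Delta(g)\ge\sqrt{2/\pi}\operatorname{diam}(F)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Delta(g)\le\operatorname{diam}(F)^2$, so $\mathbb E\Delta(g)^2\le3(\mathbb E\Delta(g))^2$. By homogeneity,

$$\mathbb EX^2\le\frac{\mathbb E\Delta(g)^2}d\le3(\mathbb E\Delta(u))^2=12\bar\omega^2.$$

Cauchy–Schwarz now gives $\bar\omega/2\le\bar\omega/10+\sqrt{12\bar\omega^2\Pr[X\ge\bar\omega/10]}$. The probability is thus at least $1/75$. □

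We construct one instance for each term of $\Phi$.

**The first term.** Let $A$ attain $W(Mh)$, and let $d=\lceil C_1Mh\rceil$. Apply F4 to $\psi(A)$ and extend the map to $\psi(\mathcal S)$. This gives $\varphi:\mathcal S\to\mathbb R^d$ with

$$\|\varphi(S)-\varphi(S')\|\le\|\psi(S)-\psi(S')\|$$

for all $S,S'$, and with distances on $A$ reduced by at most half. By F3, $\omega(\varphi(\mathcal S))\ge W(Mh)/2$.

Let examples be vectors in $\mathbb R^d$, with $\ell(S,w)=-\langle\varphi(S),w\rangle$. For a standard normal $G$, define $t\ge0$ by $\Pr[G\ge t]=\alpha$, and put $\beta=\mathbb E[G\mid G\ge t]$. For a unit vector $u$, let $Q_u$ be the standard Gaussian law conditioned on $\langle u,w\rangle\ge t$. Let $R_u$ be the same law conditioned on the complement. We check three properties.

*Noise.* Under $Q_u$, the component of $w$ orthogonal to $u$ is standard Gaussian and independent of $\langle u,w\rangle$. The second derivative of the log-moment generating function of $\langle u,w\rangle$ is the variance of a unit-variance normal conditioned on a half-line. This is at most $1$ (Brascamp and Lieb, 1976). Hence $\mathbb Ee^{\langle v,w-\beta u\rangle}\le e^{\|v\|^2/2}$ for all $v$, and Assumption 2 holds with $\psi$.

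*Signal.* We have $\beta\ge\max\{t,\sqrt{2/\pi}\}$. Integrating the normal density over $[t,t+1]$ gives $\alpha\ge e^{-(t+1)^2/2}/\sqrt{2\pi}$. Therefore $h\le t^2+3\le6\beta^2$.

*Information.* Let $u$ be uniform, and let $Y$ consist of all the data. The reserve is standard Gaussian for every $u$, and $Q_u$ has KL divergence $\log(1/\alpha)$ from the standard Gaussian. Mutual information is at most the average KL divergence of the conditional law of $Y$ from any fixed law. Thus $I(u;Y)\le M\log(1/\alpha)\le d/8$.

The construction is rotation invariant, and $\mathcal L(S)=-\beta\langle\varphi(S),u\rangle$. Apply Lemma 3 with $F=\varphi(\mathcal S)$. For every selector there is a $u$ under which, with probability at least $1/75$,

$$\mathrm{Reg}(\hat S)\ge\frac{\beta\,W(Mh)}{20\sqrt d}\ge c\,\frac{W(Mh)}{\sqrt M}.$$

**The second term.** Let $\psi$ take values in $\mathbb R^d$, and put $\ell(S,w)=-\langle\psi(S),w\rangle$. Let $R$ be standard Gaussian, and let $Q_u$ be its shift by $\beta u$, where now $\beta^2=d/(4(M+\alpha N))$. Assumption 2 holds with $\psi$.

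The KL divergence from $R$ is $\beta^2/2$ for a validation example. By convexity, it is at most $\alpha\beta^2/2$ for a reserved example. So $I(u;Y)\le(M+\alpha N)\beta^2/2=d/8$. By Lemma 3, for every selector there is a $u$ under which, with probability at least $1/75$,

$$\mathrm{Reg}(\hat S)\ge\frac{\beta\,W(\infty)}{10\sqrt d}=\frac{W(\infty)}{20\sqrt{M+\alpha N}}.$$

Choosing the instance for the larger term of $\Phi$ completes the proof. □

### B.5 Proofs of the Corollaries

*Proof of Corollary 1.* If $H\le Mh$, then $W(\infty)=W(Mh)$, and the first claim follows from Theorem 1. Otherwise Lemma 2 gives

$$\frac{W(\infty)}{\sqrt{\alpha N}}\le C\sqrt{\frac H{\alpha Nh}}\;\frac{W(Mh)}{\sqrt M}\le C\,\frac{W(Mh)}{\sqrt M}.$$

If $K\le\alpha|D_{\rm train}|$, then $H\le K\log(e|D_{\rm train}|/K)\le\alpha|D_{\rm train}|h$, which gives the stated sufficient condition.

Under the gradient condition, $\xi_S-\xi_{S'}$ is the average of $\langle\theta(S)-\theta(S'),\nabla\ell-\nabla\mathcal L\rangle$ along the segment between the two weights. By Jensen's inequality, Assumption 2 holds with $\psi(S)=\sigma\Pi(\theta(S)-\theta_0)$, where $\theta_0$ is the center of the ball. These points have norm at most $\sigma D$ and lie in an $r$-dimensional subspace. Hence $W(x)\le\sigma D\min\{\sqrt r,\sqrt{2x}\}$, which proves Equation (2). □

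*Proof of Corollary 2.* A maximal $\epsilon$-separated subset of $\psi(\mathcal S)$ has at least $\mathcal N(\epsilon)$ points. Keep at most $\lfloor e^x\rfloor$ of them. For $x\ge1$, F2 then gives

$$c\sup_{\epsilon>0}\epsilon\sqrt{\min\{\log\mathcal N(\epsilon),x\}}\le W(x)\le C\int_0^1\sqrt{\min\{\log\mathcal N(\epsilon),x\}}\,d\epsilon.$$

For $p<2$, the integral is bounded and $\epsilon=1/4$ gives a constant lower bound, so $W(x)\asymp1$. For $p>2$ and $1\le x\le H$, split the integral at $x^{-1/p}$ and take $\epsilon=x^{-1/p}/4$ on the left. This yields $W(x)\asymp x^{1/2-1/p}$. Substitute $x=Mh$ and $x=H$ in Equation (1). □

### B.6 Proof of Theorem 3

**Step 1: reduction to a prior.** Identify each example with its vector of losses, so that the example space is finite. Randomized selectors then form a compact convex set, on which expected regret is affine and continuous. By compactness, it suffices to satisfy Equation (5) for any finite collection of pairs $(Q,R)$. By von Neumann's minimax theorem, it suffices to satisfy it on average under each prior on that collection, with a selector that may depend on the prior.

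Fix such a prior. Let $S^*$ be the optimal candidate for $Q$, with ties broken in a fixed order.

**Step 2: posterior sampling.** Draw $t$ uniformly from $\{0,\dots,N-1\}$. Using fresh randomness, sample $\hat S$ from the posterior of $S^*$ given $(t,z_1,\dots,z_t,V)$. Then $(\hat S,V)$ has the law of $(S^*,V)$, so

$$\mathbb E\hat{\mathcal L}(\hat S)=\mathbb E\hat{\mathcal L}(S^*)=\mathbb E\mathcal L(S^*).$$

Consequently $\mathbb E\,\mathrm{Reg}(\hat S)=\mathbb E[\mathcal L(\hat S)-\hat{\mathcal L}(\hat S)]$.

Put $\eta=\alpha\epsilon^2$. For each $Q$, fix a smallest $\eta$-cover and a rounding $S\mapsto\bar S$ to it. Let $r_Q(S,w)=|\ell(S,w)-\ell(\bar S,w)|\le1$. Hoeffding's maximal inequality on the cover gives

$$\mathbb E\,\mathrm{Reg}(\hat S)\le\mathbb E\sqrt{\frac{H_Q(\eta)}{2M}}+\eta+\frac1M\sum_{j=1}^M\mathbb E\,r_Q(\hat S,w_j).\tag{9}$$

**Step 3: the effect of one validation example.** Fix $j$. Let $\mathcal F$ consist of $t$, the examples $z_1,\dots,z_t$, and the validation examples other than $w_j$. Conditionally on $\mathcal F$, define

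$$\nu(S)=\Pr[S^*=S],\qquad q_S(z)=\Pr[w_j=z\mid S^*=S],\qquad p_S(z)=\Pr[z_{t+1}=z\mid S^*=S].$$

Here $q_S$ and $p_S$ are averages of $Q$ and $P$ under the same posterior, so $p_S\ge\alpha q_S$. Let $\bar q$ and $\bar p$ be their averages under $\nu$. Given $w_j=z$, the selector outputs $S$ with probability $\nu(S)q_S(z)/\bar q(z)$.

Set $\kappa=2/(\alpha\epsilon)$, and call $(S,z)$ *exceptional* if $q_S(z)>\kappa\bar q(z)$. For other pairs, the output probability is at most $\kappa\nu(S)$. Given $(\mathcal F,Q)$, the example $w_j$ has law $Q$, and $\mathbb E_Q\,r_Q(S,w)\le\eta$ for every $S$. Therefore

$$\mathbb E\,r_Q(\hat S,w_j)\le\kappa\eta+\Pr[(\hat S,w_j)\text{ is exceptional}].\tag{10}$$

**Step 4: exceptional pairs are rare.** Since $q_S\le p_S/\alpha$, an exceptional pair satisfies at least one of

$$\bar p(z)>\frac{\kappa\alpha}4\,\bar q(z),\qquad\qquad p_S(z)>4\bar p(z).$$

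Given $\mathcal F$, the pair $(\hat S,w_j)$ has law $\nu(S)q_S(z)$. The first event thus has probability at most $4/(\kappa\alpha)=2\epsilon$.

For the second event, write

$$\mathrm{KL}(p_S\|\bar p)=\sum_z\Big(p_S(z)\log\frac{p_S(z)}{\bar p(z)}-p_S(z)+\bar p(z)\Big).$$

All summands are nonnegative. Those with $p_S(z)>4\bar p(z)$ are at least $(\log4-\frac34)p_S(z)\ge p_S(z)/2$. Using $q_S\le p_S/\alpha$ and averaging over $S$ and $\mathcal F$, the second event has probability at most

$$\frac2{\alpha N}\sum_{t=0}^{N-1}I\big(S^*;z_{t+1}\mid z_1,\dots,z_t,(w_i)_{i\ne j}\big)\le\frac{2H}{\alpha N},$$

by the chain rule. Substituting into Equations (9) and (10), with $\kappa\eta=2\epsilon$ and $\eta\le\epsilon$, proves the averaged form of Equation (5). Step 1 then gives Equation (5) itself.

**Step 5: the converse.** Use the targets $Q_{p,S}$ of Equation (7). Under $Q_{p,S}$, any two candidates other than $S$ are at mean absolute distance at most $2p$, so $H_Q(2p)\le\log2$. Each of them has regret $1-p\ge1/2$.

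Suppose there is no reserve, or that $p=\alpha$ and the reserve has law $P_\alpha$. In both cases the reserve does not depend on $S$. Since $Q_{p,S}^M\le p^{-M}P_p^M$,

$$\sum_{S\in\mathcal S}\ \Pr_{V\sim Q_{p,S}^M}[\hat S=S]\le p^{-M}\sum_{S\in\mathcal S}\ \Pr_{V\sim P_p^M}[\hat S=S]=p^{-M}.$$

For some $S$, the selector therefore finds $S$ with probability at most $p^{-M}/|\mathcal S|$, which proves the claim. □

## C Limitations

REHEARSE evaluates exponentially many candidates, and the selector of Theorem 3 is obtained by duality. The constants are not optimized, and we report no experiments. The oracle chooses from $D_{\rm train}$ and cannot train on the reserve. The reserve must contain a known fraction of target data, and its off-target examples must not depend on the others. The lower bound is a worst case over losses and distributions with a given noise geometry, so a particular training pipeline may be easier. Our results do not explain the empirical gains of validation clustering reported for SUADS.
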